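\documentclass[11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\e}{\epsilon}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{The Switching Cost of Almost-Sure Reachability\\
in Stochastic Multi-Mode Systems with Isotropic Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A stochastic multi-mode system whose mean rates positively span the state space
can be steered safely to any target ball with probability one, however strong
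its bounded noise. We ask how many switches this takes. We consider dimensions
$n\ge2$ and rates $b_i+\sigma\xi$, where $\xi$ is bounded, rotation invariant,
and has a bounded density. The safety set may be any connected proper subset of
$\R^n$ that is the interior of its closure. We prove that the least expected
number of switches, divided by $\sigma^2$, converges as $\sigma\to\infty$ to the
largest solution of an elliptic equation. The limit lies between two explicit
multiples of $\log(1/\omega)$, where $\omega$ is the harmonic measure of the
target. For every $\sigma$ above a threshold that depends only on the modes, we
determine the cost up to constant factors and an additive term for the final
approach to the target. The constants do not depend on the safety set, and
$\omega$ is replaced by the solution of a Schr\"odinger equation with a Hardy
potential. As an application, in a planar lattice of very thin obstacles the
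optimal cost per unit distance has order $\sigma^{3/2}$, while a controller
confined to a simply connected corridor pays at least order $\sigma^2$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In a hierarchical controller for a robot or a vehicle, a planner issues commands
from a small library of motion primitives and leaves their execution to a lower
layer. When the primitives are noisy, the planner must keep intervening. Each
intervention requires a measurement, a computation, and a message, so their
number is a basic measure of what a guarantee of safety costs.

Somenzi, Touri, and Trivedi~\cite{STT} model this situation by \emph{stochastic
multi-mode systems} (SMMS). At each step the controller selects a mode and a
dwelling time. A rate is then drawn from the distribution of that mode and is
followed for the selected time. They prove that, in a bounded and connected open
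safety set, every target ball can be reached safely and almost surely from every
point exactly when the mean rates positively span $\R^n$. The size of the noise
does not appear in this criterion, and their simulation drives a car out of a
parking lot under noise much larger than the mean rates. The controller achieves
this by making many short moves. We ask how many moves are necessary, and how
their number depends on the noise and on the obstacles.

Our key result is that, for isotropic noise, the answer is given by potential
theory. Let $n\ge2$, and let the rates be $b_i+\sigma\xi$, where the $b_i$
positively span $\R^n$ and $\xi$ is bounded and rotation invariant, with a bounded
density and identity covariance. Let the safety set $S\ne\R^n$ be connected and
equal to the interior of its closure. Write $\omega(x)$ for the probability that
an \emph{uncontrolled} Brownian motion from $x$ hits the target before it leaves
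$S$. Then the optimal expected number $N_\sigma(x)$ of switches satisfies
\[
\frac{2}{\Lambda^2}\log\frac1{\omega(x)}\ \le\
\lim_{\sigma\to\infty}\frac{N_\sigma(x)}{\sigma^2}\ \le\
\frac{2}{\lambda^2}\log\frac1{\omega(x)},
\]
where $\lambda$ and $\Lambda$ are the inner and outer radii, about the origin, of
the convex hull of the $b_i$. We identify the limit exactly
(Theorem~\ref{thm:limit}).

For finite $\sigma$ there is a second effect: an obstacle that Brownian motion
would hardly notice still forces short steps nearby. We account for it by killing
the Brownian motion at a rate proportional to $(\sigma\rho)^{-2}$, where $\rho$ is
the distance to the nearest obstacle. For all $\sigma\ge\sigma_0$, this gives upper
and lower bounds that match up to constant factors and the cost of the final
approach to the target (Theorem~\ref{thm:uniform}). Neither $\sigma_0$ nor the
constants depend on $S$. We deduce that planning a corridor and then following
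it can lose a factor of order $\sqrt\sigma$ (Theorem~\ref{thm:forest}).

Constant-rate multi-mode systems are due to Alur, Trivedi, and
Wojtczak~\cite{ATW}. Adversarial rates were studied by Alur \emph{et
al}.~\cite{AFMT} and Bhave \emph{et al}.~\cite{BJKST}, and polyhedral obstacles by
Krishna \emph{et al}.~\cite{KKSTT}. These works concern the existence and synthesis
of schedules. We know of no earlier determination of the switching cost of an
SMMS. In one dimension, the dwelling time rule of~\cite{STT} is proportional
betting in the sense of Kelly~\cite{Kelly}, and Breiman~\cite{Breiman} showed that
Kelly's proportion asymptotically minimizes the expected number of bets needed
to reach a goal. Our results are a multidimensional counterpart, in which
$\omega$ plays the role of wealth.

The function $\log(1/\omega)$ is classical in the control of diffusions. By
Fleming's logarithmic transformation~\cite{Fleming}, it is the least quadratic
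control energy that forces a diffusion to leave a domain through a given part of
the boundary; see Day~\cite{Day}. Shah, Tanner, and Pahlajani~\cite{STP} apply this
fact to robot navigation, where harmonic potential fields go back at least to
Connolly, Burns, and Weiss~\cite{CBW}. Our limit equation is of the type studied by
Lasry and Lions~\cite{LL}. An SMMS has no control energy, however, and its steps
need not be small. The two new ingredients here are a sharp inequality valid for
safe steps of every length (Lemma~\ref{lem:step}), and a Lyapunov function that
works uniformly over all safety sets (Lemma~\ref{lem:far}). Binder and
Braverman~\cite{BB} use subharmonic functions for a related purpose, namely to count
the steps of the uncontrolled walk on spheres.

Section~\ref{sec:prelim} collects background, and Section~\ref{sec:problem} states
the problem and the main theorems. Section~\ref{sec:one} analyzes a single step.
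The main theorems are proved in Section~\ref{sec:multi}. Section~\ref{sec:alg}
summarizes the controller and compares it with path following, and
Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}
\label{sec:prelim}

We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for the open ball, $B_r$ for
$B(0,r)$, and $\alpha_n$ for the area of the unit sphere in $\R^n$.

\subsection{Martingales}

\begin{lemma}\label{lem:drift}
Let $\{y(k)\}$ be adapted to $\{\F_k\}$ with $y(0)=x$. Let $\tau$ be a stopping time,
$W$ a Borel function, and $a>0$. Put
$\Gamma_k=E(W(y(k+1))\mid\F_k)-W(y(k))$.
\begin{enumerate}[a.]
\item If $W(y(k\wedge\tau))$ is uniformly bounded below and $\Gamma_k\le-a$ on
$\{k<\tau\}$, then $E\tau<\infty$ and $aE\tau+EW(y(\tau))\le W(x)$.
\item If $W$ is bounded, $\tau<\infty$ and $W(y(\tau))=0$ almost surely, and
$\Gamma_k\ge-a$ on $\{k<\tau\}$, then $aE\tau\ge W(x)$.
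\end{enumerate}
\end{lemma}

Indeed, $W(y(k\wedge\tau))+a(k\wedge\tau)$ is a supermartingale in the first case and
a submartingale in the second, and we may let $k\to\infty$.

\subsection{Potential Theory}

Let $\eta$ be a rotation invariant random vector with $|\eta|\le R$, and let $u$ be
$C^2$ near $\overline{B_R}$. The mean of $u$ over the sphere of radius $t$ has derivative
$(\alpha_nt^{n-1})^{-1}\int_{B_t}\Delta u$. Integrating in $t$ gives
\begin{equation}\label{eq:mean}
Eu(\eta)-u(0)=\int_{B_R}g_\eta\,\Delta u,\qquad
g_\eta(w)=\int_{|w|}^R\frac{P(|\eta|>t)}{\alpha_nt^{n-1}}\,dt .
\end{equation}
The choice $u=|w|^2$ shows that $\int g_\eta=E|\eta|^2/(2n)$.

Differential inequalities for locally Lipschitz functions are understood in the
sense of distributions. For $v\in C^2$, Kato's inequality~\cite{Kato} states that
$\Delta\max(v,0)\ge1_{\{v>0\}}\Delta v$. We also use the following standard facts.

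\begin{enumerate}[(E1)]
\item Let $\mathcal A=\Delta+\beta\cdot\nabla+q$ on $B_r$, with Lipschitz
coefficients. For $v\in C^2(B_r)$,
\[
\|v\|_{C^{2,1/2}(B_{r/2})}\le C\big(\|v\|_{L^1(B_r)}+\|\mathcal Av\|_{C^{0,1}(B_r)}\big),
\]
where $C$ depends only on $n$, $r$, and the $C^{0,1}$ norms of $\beta$ and $q$
\cite[Theorems 6.2 and 9.20]{GT}.
\item With the same dependence of $C$, if $v\ge0$ and $\mathcal Av\le0$, then
$\|v\|_{L^1(B_{r/2})}\le Cv(0)$ \cite[Theorem 8.18]{GT}.
\item Let $Q:\R^n\to\R$ be locally Lipschitz with $|Q(p)|\le C|p|^2$. On a bounded
smooth domain, the equation $\Delta v=Q(\nabla v)$ with smooth boundary values has a
solution that is $C^2$ up to the boundary and obeys the maximum principle. A
locally uniformly bounded sequence of solutions has a subsequence converging
locally in $C^2$ \cite[Chapter 4]{LU}.
\end{enumerate}

\section{Problem Formulation}
\label{sec:problem}

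Fix $n\ge2$ and vectors $b_1,\ldots,b_\gamma$ that positively span $\R^n$, which is
the reachability condition of~\cite{STT}. Put
\[
H(p)=\max_i(-b_i\cdot p),\qquad \lambda=\min_{|p|=1}H(p)>0,\qquad \Lambda=\max_i|b_i|.
\]
The function $H$ is convex, and $\lambda|p|\le H(p)\le\Lambda|p|$. Fix also a bounded,
rotation invariant random vector $\xi$ with a bounded density and identity
covariance. Let $R$ be the essential supremum of $|\xi|$.

\begin{definition}[Isotropic SMMS]
For $\sigma\ge1$, the $i$th mode of the system $\M_\sigma$ is the distribution of
$b_i+\sigma\xi$.
\end{definition}

Multiplying a mode by a positive constant only rescales its dwelling times.
Hence the definition also covers modes that are uniform on balls of different
radii.

Throughout, $\theta=1/\sigma$. At step $k$ a causal policy selects a mode $m(k)$ and
a dwelling time $d(k)\ge0$ as functions of the past. In terms of the \emph{step size}
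$s(k)=\sigma d(k)$, the state moves along a segment from $y(k)$ to
\begin{equation}\label{eq:dyn}
y(k+1)=y(k)+s(k)\big(\theta b_{m(k)}+\xi_{k+1}\big),
\end{equation}
where the $\xi_k$ are independent copies of $\xi$. Every step counts as a switch,
even if the mode is repeated, since a new rate is drawn.

A \emph{safety set} is a connected open set $S\ne\R^n$ that equals the interior of
its closure. This excludes obstacles of zero thickness; neither smoothness nor
boundedness is required. The \emph{clearance} at $x$ is
$\rho(x)=\dist(x,\R^n\setminus S)$. The target is $T=B(x_t,\e)$ with
$0<\e\le\rho(x_t)/4$, and we put $D=S\setminus\overline T$.

\begin{definition}[Switching cost]
Let $\tau=\inf\{k: y(k)\in T\}$. A policy is \emph{admissible} if, almost surely,
$\tau<\infty$ and the first $\tau$ segments lie in $S$. The \emph{switching cost}
$N_\sigma(x)$ is the infimum of $E\tau$ over admissible policies with $y(0)=x$.
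\end{definition}

\begin{problem}
How does $N_\sigma(x)$ depend on $\sigma$ and on the geometry of $S$?
\end{problem}

Let $X$ be a standard Brownian motion, and let $\zeta$ be its exit time from $D$.
For $x\in D$ define
\[
h_\theta(x)=E_x\Big[\exp\Big(-\frac{\theta^2}2\int_0^\zeta\frac{dt}{\rho(X(t))^2}\Big);\
\zeta<\infty,\ X(\zeta)\in\partial T\Big],\qquad \omega=h_0 .
\]
Thus $\omega$ is the harmonic measure of the target. We have $0<h_\theta\le\omega\le1$,
and $h_\theta\to1$ at $\partial T$. By the Feynman--Kac formula, $h_\theta$ is a $C^2$
solution of $\Delta h=\theta^2\rho^{-2}h$ in $D$. Equivalently,
\begin{equation}\label{eq:U}
U=\log(1/h_\theta)\quad\text{satisfies}\quad \Delta U=|\nabla U|^2-\theta^2\rho^{-2}.
\end{equation}

From now on, $c$ and $C$ denote positive constants that depend only on $n$, the
$b_i$, and the law of $\xi$. They may change from line to line. Our main results are
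the following.

\begin{theorem}[Uniform estimate]\label{thm:uniform}
There is $\sigma_0$, depending only on $n$, the $b_i$, and the law of $\xi$, such that
for all $\sigma\ge\sigma_0$, all $S$ and $T$ as above, and all $x\in D$,
\[
c\,\sigma^2\log\frac1{h_{1/\sigma}(x)}\ \le\ N_\sigma(x)\ \le\
C\sigma^2\Big(\log\frac1{h_{1/\sigma}(x)}+\log\frac{\rho(x_t)}\e\Big).
\]
If $n\ge3$ and $|x-x_t|\ge\rho(x_t)/2$, the last term can be omitted.
\end{theorem}

\begin{theorem}[Large noise limit]\label{thm:limit}
For all $S$ and $T$ as above and all $x\in D$, the limit
$V(x)=\lim_{\sigma\to\infty}\sigma^{-2}N_\sigma(x)$ exists. It is the largest
nonnegative $C^2$ solution of
\begin{equation}\label{eq:V}
\Delta V=\tfrac12H(\nabla V)^2\ \text{ in }D,\qquad V\to0\ \text{ at }\partial T .
\end{equation}
Moreover, $2\Lambda^{-2}\log(1/\omega)\le V\le2\lambda^{-2}\log(1/\omega)$.
\end{theorem}

For example, for $\gamma\ge3$ equally spaced unit vectors in the plane, $V$ is within
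a factor $\cos^{-2}(\pi/\gamma)$ of the conformal invariant $2\log(1/\omega)$. If
$S=B_1$, $x_t=0$, and $x\neq0$ is fixed, then as $\e\to0$ the limit $V(x)$ has order
$\log(1/\e)$ for $n\ge3$, but only $\log\log(1/\e)$ for $n=2$.

\section{One-Step Dynamics}
\label{sec:one}

A formal calculation explains~\eqref{eq:V}. A short step in the best mode changes
$V$ in expectation by about $-s\theta H(\nabla V)+\frac12s^2\Delta V$. The minimum over
$s$ equals $-\theta^2$ exactly when $\Delta V=\frac12H(\nabla V)^2$. In this section we
prove that no safe step, short or long, does essentially better. We first observe
that a safe step needs a whole ball of free space.

\begin{lemma}\label{lem:safe}
Let $\theta\Lambda<R$ and $s>0$. If the segment from $x$ to $x+s(\theta b_i+\xi)$ lies
in $S$ almost surely, then $B(x+s\theta b_i,sR)\subset S$.
\end{lemma}

\begin{proof}
The support of $\xi$ contains the sphere of radius $R$. Hence $\overline S$ contains
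every segment from $x$ to the boundary of the stated ball. Since $x$ is inside the
ball, these segments cover it. The open ball therefore lies in the interior of
$\overline S$, which is $S$.
\end{proof}

\begin{lemma}\label{lem:step}
For every $\delta>0$ there is $\theta_\delta\in(0,R/\Lambda)$, depending only on
$\delta$, $n$, the $b_i$, and the law of $\xi$, with the following property. If $u\ge0$
is locally Lipschitz on $B_R$ and $\Delta u\ge\frac12H(\nabla u)^2$, then for all $i$
and all $\theta\le\theta_\delta$,
\[
Eu(\xi)\ \ge\ u(-\theta b_i)-(1+\delta)\theta^2 .
\]
\end{lemma}

\begin{proof}
We may assume that $u$ is smooth near $\overline{B_R}$. Indeed, the hypothesis is
preserved on replacing $u(w)$ by $u(tw)$ with $t<1$. It is then preserved by
mollification, because $H^2$ is convex. Finally, $Eu(t\xi)\le Eu(\xi)$ because $u$ is
subharmonic, so we can let $t\to1$.

Let $\eta$ have a smooth, radial, radially nonincreasing density $\phi$ supported in
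$B_r$, where $r<\min(1,R/4)$. For $t\le r$ we have $P(|\eta|\le t)\ge(t/r)^n$. As $\xi$
has a bounded density, for small $r$ this gives $P(|\eta|\le t)\ge P(|\xi|\le t)$ for
all $t$. Consequently $g=g_\xi-g_\eta$, extended by zero, is Lipschitz, radially
nonincreasing, and positive on $B_R$. Its integral is $\beta/2$, where
$\beta=1-E|\eta|^2/n\ge1-r^2$. Below, $C_r$ may also depend on $\phi$.

Let $q=2g/\beta$, which is a probability density, and put
\[
J=Eu(\xi)-Eu(\eta),\qquad p=\int q\,\nabla u .
\]
By~\eqref{eq:mean}, $J=\int g\,\Delta u\ge\frac\beta4\int q\,H(\nabla u)^2$. Jensen's
inequality, and the positive lower bound for $q$ on $B_{R/2}$, give
\begin{equation}\label{eq:J}
H(p)\le2\sqrt{J/\beta},\qquad \int_{B_{R/2}}|\nabla u|\le C_r\sqrt J .
\end{equation}
Let $v(x)=Eu(x+\eta)$ for $x\in B_{R/4}$. Then $u\le v$ by subharmonicity, and
$|D^2v|\le C_r\sqrt J$ by~\eqref{eq:J}.

Next we compare $\nabla v(0)=\int\phi\,\nabla u$ with $p$. The function $\phi-q$ is radial
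and has integral zero. So it equals $\Delta\psi$ for a radial $C^2$ function $\psi$ that
vanishes outside $B_R$, and
\[
|\nabla\psi(w)|=\frac1{\alpha_n|w|^{n-1}}\Big|\int_{B_{|w|}}(\phi-q)\Big|\le C_r\,g(w).
\]
For $|w|\le R/2$, the inequality holds because $\nabla\psi$ is bounded and $g$ is bounded
below. For $|w|>R/2$, the integral equals $\int_{B_R\setminus B_{|w|}}q$, and $q$ is
radially nonincreasing. Integrating by parts and using $\Delta u\ge0$, we obtain
\[
|\nabla v(0)-p|=\Big|\int\Delta\psi\,\nabla u\Big|=\Big|\int\Delta u\,\nabla\psi\Big|\le C_rJ .
\]

Now expand $v$ at the origin, where $v(0)=Eu(\xi)-J$. For small $\theta$,
\begin{align*}
u(-\theta b_i)-Eu(\xi)&\le-J+\theta H(p)+C_r\theta J+C_r\theta^2\sqrt J\\
&\le-(1-C_r\theta)J+\theta\big(2/\sqrt\beta+C_r\theta\big)\sqrt J
\ \le\ \theta^2\,\frac{(2/\sqrt\beta+C_r\theta)^2}{4(1-C_r\theta)} .
\end{align*}
Choose $r$ so that $1/\beta<1+\delta$, and then choose $\theta_\delta$ small.
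\end{proof}

The potential in~\eqref{eq:U} affects only the constant.

\begin{corollary}\label{cor:step}
Let $\theta\le\min(\theta_1,\frac12)$, where $\theta_1$ is given by Lemma~\ref{lem:step}
with $\delta=1$. If $u\ge0$ is locally Lipschitz on $B_R$ and
$\Delta u\ge|\nabla u|^2-\theta^2(R-|w|)^{-2}$, then
$Eu(\xi)\ge u(-\theta b_i)-C\theta^2$ for all $i$.
\end{corollary}

\begin{proof}
Let $\chi(w)=-\log(1-|w|^2/R^2)\ge0$. Since $n\ge2$,
\[
\Delta\chi\ge\frac{4R^2}{(R^2-|w|^2)^2}\ge\max\big(|\nabla\chi|^2,\ (R-|w|)^{-2}\big).
\]
Thus $v=u+2\theta^2\chi$ satisfies
$\Delta v\ge|\nabla u|^2+\theta^2|\nabla\chi|^2\ge\frac12|\nabla v|^2$.
Lemma~\ref{lem:step} applies to $v/\Lambda^2$ and gives the claim with
$C=2\Lambda^2+2E\chi(\xi)$. This is finite because $\xi$ has a bounded density.
\end{proof}

\section{Multi-Step Dynamics}
\label{sec:multi}

We divide the proofs of the main theorems into three parts.
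\begin{enumerate}[i.]
\item Every admissible policy obeys the lower bounds (Lemma~\ref{lem:lower}).
\item Inside a free ball, the center can be approached at logarithmic cost
(Lemma~\ref{lem:ball}).
\item A free ball around the target can be reached at cost $C\sigma^2(U+1)$
(Lemma~\ref{lem:far}).
\end{enumerate}

\begin{lemma}\label{lem:lower}
The following hold in $D$, even if the assumption $\e\le\rho(x_t)/4$ is weakened to
$\overline T\subset S$.
\begin{enumerate}[a.]
\item Let $u\in C^2(D)$ be nonnegative, tend to $0$ at $\partial T$, and satisfy
$\Delta u\ge\frac12H(\nabla u)^2$. Then $N_\sigma\ge\sigma^2u/(1+\delta)$ whenever
$\theta\le\theta_\delta$.
\item If $\theta\le\min(\theta_1,\frac12)$, then $N_\sigma\ge c\,\sigma^2U$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We first truncate $u$. Let $K=2/\lambda^2$ and
$\Phi(t)=-K\log(e^{-t/K}+a)$, where $0<a<1$. Then $\Phi$ is bounded above, $\Phi(0)<0$,
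$0<\Phi'<1$, and $\Phi''=-\Phi'(1-\Phi')/K$. Since
$|\nabla u|^2/K\le\frac12H(\nabla u)^2$,
\[
\Delta\Phi(u)\ge\big(\Phi'-\Phi'(1-\Phi')\big)\tfrac12H(\nabla u)^2=\tfrac12H(\nabla\Phi(u))^2 .
\]
The function $u_a=\max(\Phi(u),0)$ vanishes near $\partial T$; extend it by zero to
$\overline T$. It is bounded and locally Lipschitz. By Kato's inequality,
$\Delta u_a\ge\frac12H(\nabla u_a)^2$ on all of $S$.

Consider an admissible policy and a step $k<\tau$ with $s=s(k)>0$. Put
$z=y(k)+s\theta b_{m(k)}$. By Lemma~\ref{lem:safe}, $B(z,sR)\subset S$ almost surely.
Lemma~\ref{lem:step}, applied to $w\mapsto u_a(z+sw)$, shows that $u_a$ decreases by at
most $(1+\delta)\theta^2$ in conditional expectation. This is trivially true also when
$s=0$. Lemma~\ref{lem:drift}b gives $(1+\delta)\theta^2E\tau\ge u_a(x)$. Let $a\to0$.

(b) Take instead $u_a=\max(-\log(h_\theta+a),0)$, extended by zero. Direct
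differentiation and Kato's inequality give
$\Delta u_a\ge|\nabla u_a|^2-\theta^2\rho^{-2}$ on $S$. When $B(z,sR)\subset S$, we have
$\rho(z+sw)\ge s(R-|w|)$. So Corollary~\ref{cor:step} applies to
$w\mapsto u_a(z+sw)$, and we conclude as before.
\end{proof}

For a differentiable function $W$, the \emph{steepest mode} at $y$ is the least $i$
with $-b_i\cdot\nabla W(y)=H(\nabla W(y))$. The next lemma is a quantitative version of
the center-reaching step in~\cite{STT}.

\begin{lemma}\label{lem:ball}
Let $0<r'\le r/2$. From any point of $B(z,r/2)$, a feedback policy reaches $B(z,r')$
without leaving $B(z,r)$, in at most $C\sigma^2\log(r/r')$ expected steps. This holds
for every centered noise with $|\xi|\le R$, and $C$ depends on the noise only through
$R$.
\end{lemma}

\begin{proof}
Normalize so that $z=0$ and $r=1$, and assume that we start outside $B_{r'}$. Put
$W(y)=\log\big(|y|/(1-|y|)\big)$ and $q(y)=|y|(1-|y|)$. Then $|\nabla W(y)|=1/q(y)$, and
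$|D^2W|\le C/q(y)^2$ on $B(y,q(y)/2)$. Use the steepest mode and the step size
$s=\kappa'\theta q(y)$. For a small constant $\kappa'$ the step stays in $B(y,q(y)/2)$,
and the expected change of $W$ is at most
\[
-\kappa'\lambda\theta^2+C\kappa'^2\theta^2\le-\kappa'\lambda\theta^2/2 .
\]
Initially $W\le0$, and $W\ge\log(r'/2)$ up to and including the entrance into $B_{r'}$.
Apply Lemma~\ref{lem:drift}a.
\end{proof}

Far from the target, the natural Lyapunov function is $U$. However, the step size
$\theta/|\nabla U|$ suggested by the formal calculation is too large near critical
points of $U$. We therefore replace the gradient by a nonlocal average, and we
subtract that same average from $U$.

\begin{lemma}\label{lem:far}
There is $\sigma_0$, depending only on $n$, the $b_i$, and the law of $\xi$, such that
for $\sigma\ge\sigma_0$ a feedback policy reaches $B(x_t,\rho(x_t)/2)$ from any $x\in D$,
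without leaving $D$, in at most $C\sigma^2(U(x)+1)$ expected steps.
\end{lemma}

\begin{proof}
(The Lyapunov function.) Let $\ell(y)=\dist(y,\partial D)\le\rho(y)$. Applying (E2) and
(E1) to $h_\theta$ on the rescaled ball $B(y,\ell(y)/2)$ gives
\begin{equation}\label{eq:grad}
\ell|\nabla U|+\ell^2|D^2U|\le C\quad\text{on }D .
\end{equation}
Define
\begin{equation}\label{eq:fL}
f=\ell^2\big(|\nabla U|^2+\theta^2\rho^{-2}\big),\qquad
\mathcal L=\ell^2\big(\Delta-2\nabla U\cdot\nabla\big).
\end{equation}
Then $0\le f\le C_0$ for a constant $C_0$, and $\mathcal LU=-f$ by~\eqref{eq:U}. Solve
\begin{equation}\label{eq:F}
F-\mathcal LF=f
\end{equation}
with zero boundary values on each member of an exhaustion of $D$ by bounded smooth
domains. By the maximum principle the solutions increase and lie in $[0,C_0]$. By
(E1), their limit $F$ is a $C^2$ solution on $D$. Put $W=U-F+C_0$. Then
\[
0\le W\le U+C_0,\qquad \mathcal LW=-F .
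\]

(Local estimates.) Fix $y\in D$ with $|y-x_t|\ge\rho(x_t)/2$. Then
$\rho(y)\le3|y-x_t|$ and $\dist(y,T)\ge|y-x_t|/2$, so $\rho(y)\le6\ell(y)$. All the
equations above are invariant under translation and scaling, so we may assume $y=0$
and $\ell(0)=1$. On $B_{1/2}$, the functions $\ell$ and $\rho$ are $1$-Lipschitz and take
values in $[\frac12,7]$. Put $A=\sqrt{F(0)}\le\sqrt{C_0}$. Equation~\eqref{eq:F} reads
\begin{equation}\label{eq:F2}
\big(\Delta-2\nabla U\cdot\nabla-\ell^{-2}\big)F=-\ell^{-2}f\le0 .
\end{equation}
Its coefficients are bounded in $C^{0,1}(B_{1/2})$ by~\eqref{eq:grad}. Hence (E2) gives
$\|F\|_{L^1(B_{1/4})}\le CA^2$. Let $\varphi\ge0$ be a fixed smooth cutoff, supported in
$B_{1/4}$ and equal to $1$ on $B_{1/8}$. Then
\[
\int\varphi\,\ell^{-2}f=\int F\big(\ell^{-2}\varphi-\Delta\varphi-2\operatorname{div}(\varphi\nabla U)\big)\le CA^2 .
\]
By the definition of $f$, this yields
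\begin{equation}\label{eq:A}
\|\nabla U\|_{L^2(B_{1/8})}\le CA,\qquad \theta\le CA .
\end{equation}
Let $v$ be $U$ minus its mean over $B_{1/8}$. It solves the linear equation
$\Delta v-\nabla U\cdot\nabla v=-\theta^2\rho^{-2}$. By Poincar\'e's inequality,
\eqref{eq:A}, and (E1), we have $|\nabla U|+|D^2U|\le CA$ on $B_{1/16}$. It follows
from~\eqref{eq:U} and~\eqref{eq:fL} that both $\Delta U$ and $f$ have
$C^{0,1}(B_{1/16})$ norm at most $CA^2$. Applying (E1) to~\eqref{eq:F2} now gives
$\|F\|_{C^{2,1/2}(B_{1/32})}\le CA^2$. Together with $\mathcal LW=-F$, these bounds show
that for $w\in B_{1/32}$,
\begin{equation}\label{eq:W}
|D^2W(w)|\le CA,\qquad
\Delta W(w)\le-A^2+CA|\nabla W(0)|+CA^2|w|^{1/2}.
\end{equation}

(The step.) Use the steepest mode $i$ for $W$ and the step size $s=\kappa\theta/A$.
By~\eqref{eq:A}, $s\le C\kappa$. So for a small constant $\kappa$, the closed ball of
radius $sR$ about $z=s\theta b_i$ lies in $B_{1/32}\subset D$. By Taylor's formula and
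by~\eqref{eq:mean}, respectively,
\begin{align*}
W(z)-W(0)&\le-s\theta\lambda|\nabla W(0)|+CAs^2\theta^2,\\
EW(z+s\xi)-W(z)&\le\tfrac12s^2\big(-A^2+CA|\nabla W(0)|+CA^2s^{1/2}\big).
\end{align*}
Since $sA=\kappa\theta$ and $\theta\le CA$, the sum is at most
\[
-s\theta(\lambda-C\kappa)|\nabla W(0)|-\tfrac12\kappa^2\theta^2\big(1-C\sqrt\kappa-C\theta\big).
\]
This is at most $-\kappa^2\theta^2/4$ once $\kappa$ and $1/\sigma_0$ are small.
Lemma~\ref{lem:drift}a completes the proof.
\end{proof}

We can now prove the main results.

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
The lower bound is Lemma~\ref{lem:lower}b. For the upper bound, run the policy of
Lemma~\ref{lem:far} and then that of Lemma~\ref{lem:ball} in $B(x_t,\rho(x_t))$, and
note that $\log(\rho(x_t)/\e)\ge\log4$. If $n\ge3$ and $|x-x_t|\ge\rho(x_t)/2$, then
\[
h_\theta(x)\le\omega(x)\le(\e/|x-x_t|)^{n-2}\le2\e/\rho(x_t)\le(\e/\rho(x_t))^{1/2},
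\]
so $\log(\rho(x_t)/\e)\le2U(x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Exhaust $S$ by bounded smooth domains $S_j$ with $\overline T\subset S_1$ and
$\overline{S_j}\subset S_{j+1}$. Put $D_j=S_j\setminus\overline T$.

(A fallback policy.) We chain balls as in~\cite{STT}. Cover $\overline{S_{j+1}}$ by
finitely many balls $B(z,\rho(z)/2)$. Join each center to $x_t$ by a finite chain
$z=z_0,\ldots,z_q=x_t$ with $z_{l-1}\in B(z_l,\rho(z_l)/2)$. Applying
Lemma~\ref{lem:ball} along these chains gives an admissible policy of cost at most
$A_j\sigma^2$ from every point of $S_{j+1}$, where $A_j$ does not depend on $\sigma$.

(Upper bound.) By (E3), the equation $\Delta V_j=\frac12H(\nabla V_j)^2$ has a solution
$V_j\ge0$ in $C^2(\overline{D_j})$ that equals $0$ on $\partial T$ and $A_j$ on
$\partial S_j$. Extend it to a $C^2$ function on $\R^n$. We claim that
\begin{equation}\label{eq:limsup}
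\limsup_{\sigma\to\infty}\sigma^{-2}N_\sigma(x)\le V_j(x)\qquad(x\in D_j).
\end{equation}
Fix $\delta>0$ and let $W(y)=(1+\delta)V_j(y)-a|y-x_t|^2$ with $a>0$. Below, $C_j$ may
also depend on $S_{j+1}$. On $\overline{D_j}$ we have
$(1+\delta)H(\nabla V_j)\le H(\nabla W)+C_ja$. Squaring, we find that for all small $a$,
\[
\Delta W\le\tfrac12H(\nabla W)^2+\frac{C_j^2a^2}{2\delta}-2na\le\tfrac12H(\nabla W)^2-a .
\]
While the state $y$ is in $\overline{D_j}$, use the steepest mode for $W$ and the step
size
\[
s=\theta t,\qquad t=\min\big(2/H,\ \sqrt{2/a}\,\big),\qquad H=H(\nabla W(y)).
\]
The noise is centered and has identity covariance. So by Taylor's formula, uniformly
in $y$ as $\theta\to0$, the expected change of $W$ is at most
\[
\theta^2\big(-tH+\tfrac14t^2H^2-\tfrac12at^2+o(1)\big)\le-\theta^2(1-o(1)).
\]
For the last inequality, note that $-tH+\frac14t^2H^2\le0$, and that either this
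quantity or $-\frac12at^2$ equals $-1$.

Let $\tau'$ be the exit time from $\overline{D_j}$. Lemma~\ref{lem:drift}a gives
$\theta^2E\tau'+EW(y(\tau'))\le W(x)+o(1)$. The steps have length $O(\theta)$, so for
small $\theta$ they stay in $S_{j+1}$, and $y(\tau')$ is within $O(\theta)$ of
$\partial D_j$. If $y(\tau')\in T$, we stop. Otherwise $V_j(y(\tau'))=A_j+o(1)$, and we
run the fallback policy. In both cases the remaining cost is at most
$\sigma^2\big(W(y(\tau'))+C_ja+o(1)\big)$. Thus
$\limsup\sigma^{-2}N_\sigma(x)\le W(x)+C_ja$. Letting $a\to0$ and then $\delta\to0$
proves~\eqref{eq:limsup}.

(Identification of the limit.) Let $K=2/\lambda^2$, and let $\omega_j$ be the harmonic
measure of $\partial T$ in $D_j$, so that $\omega_j\uparrow\omega$. Since
$\Delta V_j\ge|\nabla V_j|^2/K$, the function $e^{-V_j/K}$ is superharmonic. Hence
$V_j\le K\log(1/\omega_j)$. By (E3), a subsequence of $\{V_j\}$ converges locally in
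$C^2$ to a function $V$ with $0\le V\le K\log(1/\omega)$. In particular, $V$
solves~\eqref{eq:V}. Now~\eqref{eq:limsup} and Lemma~\ref{lem:lower}a give
\[
\limsup_{\sigma\to\infty}\sigma^{-2}N_\sigma\le V\le\liminf_{\sigma\to\infty}\sigma^{-2}N_\sigma ,
\]
so the limit exists and equals $V$. By Lemma~\ref{lem:lower}a again, $V$ dominates
every function $u$ allowed there. These include every nonnegative solution
of~\eqref{eq:V}. They also include $u=2\Lambda^{-2}\log(1/\omega)$, for which
$\Delta u=\frac12\Lambda^2|\nabla u|^2$.
\end{proof}

The proof of~\eqref{eq:limsup} used neither rotation invariance nor a density. Thus
$\limsup\sigma^{-2}N_\sigma\le V$ for every bounded centered noise with identity
covariance, including a suitably scaled uniform distribution on a square, as in the
simulation of~\cite{STT}. For the matching lower bound, rotation invariance cannot
simply be dropped.

\begin{example}\label{ex:aniso}
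Let $n=2$, $S=B_1$, $T=B_\e$ with $\e\le1/20$, and $|x|=1/4$. Let $\xi$ be uniform on
the four discs of radius $\e$ centered at $(\pm a,0)$ and $(0,\pm a)$, where
$a^2=2-\e^2/2$. It has a bounded density and identity covariance, and $|\xi|\le2$. By
Lemma~\ref{lem:ball}, the controller can move from $B_{1/2}$ into $B_{1/10}$ at cost
$C\sigma^2$, with $C$ independent of $\e$.

From $y\in B_{1/10}$, make two steps of sizes $|y_1|/a$ and $|y_2|/a$. If
$\theta\Lambda\le\e$, they stay in $B_{1/2}$, and with probability at least $1/16$ they
end in $T$. Repeating until success gives $\limsup\sigma^{-2}N_\sigma(x)\le16C$. On the
other hand, $\log(1/\omega(x))\to\infty$ as $\e\to0$. So for small $\e$, the conclusion
of Theorem~\ref{thm:limit} fails for this noise.
\end{example}

\section{Algorithms}
\label{sec:alg}

Algorithm~\ref{alg:main} collects the policy that attains the upper bound in
Theorem~\ref{thm:uniform}. It involves no path planning. Its off-line part consists of
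two linear elliptic problems, whose exact solutions we take as given. The constants
$\kappa'$ and $\kappa$ are those in the proofs of Lemmas~\ref{lem:ball}
and~\ref{lem:far}.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{An isotropic SMMS $\M_\sigma$ with $\sigma\ge\sigma_0$, a safety set $S$, a target
$B(x_t,\e)$ with $\e\le\rho(x_t)/4$, and a starting point $x_s\in D$}
Compute $U=\log(1/h_{1/\sigma})$ and the solution $F$ of~\eqref{eq:F} constructed in
Lemma~\ref{lem:far}\;
$y:=x_s$\;
\While{$|y-x_t|\ge\rho(x_t)/2$}{
run the steepest mode for $U-F$ for time $\kappa\,\sigma^{-2}\ell(y)/\sqrt{F(y)}$, and
update $y$\;}
\While{$|y-x_t|\ge\e$}{
run the steepest mode for $|\cdot-x_t|$ for time
$\kappa'\sigma^{-2}|y-x_t|\,\big(1-|y-x_t|/\rho(x_t)\big)$, and update $y$\;}
\caption{\textsc{Reach\_With\_Few\_Switches}}
\label{alg:main}
\end{algorithm}

The hierarchical procedure of~\cite{STT} first finds a path and then keeps the system
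in a tube around it. We show that confinement to a corridor can lose an unbounded
factor, however well the corridor is followed. Consider the planar forest
\[
S=\{x\in\R^2:\dist(x,\Z^2)>r\},\qquad 0<r\le\tfrac18,
\]
with $x_t=(\frac12,\frac12)$, $\e=\frac18$, and $x_s=x_t+(M,0)$. Small discs are known to
absorb Brownian motion at an effective rate of order $1/\log(1/r)$; compare the crushed
ice problem of Rauch and Taylor~\cite{RT}. The Hardy potential caps this logarithm at
$\sigma$.

\begin{theorem}\label{thm:forest}
There is $\sigma_1$, depending only on the $b_i$ and the law of $\xi$, such that the
following hold for all $\sigma\ge\sigma_1$, $0<r\le\frac18$, and integers $M\ge\sigma$.
Let $L=\min(\sigma,\log(1/r))$.
\begin{enumerate}[a.]
\item $c\,M\sigma^2/\sqrt L\le N_\sigma(x_s)\le CM\sigma^2/\sqrt L$.
\item For every simply connected safety set $S'\subset S$ that contains $x_s$ and
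$\overline T$, the switching cost from $x_s$ in $S'$ is at least $c\,M\sigma^2$.
\end{enumerate}
In particular, for $r\le e^{-\sigma}$ the optimal cost has order $M\sigma^{3/2}$.
\end{theorem}

\begin{proof}
For (a), by Theorem~\ref{thm:uniform} it suffices to show that $U(x_s)$ has order
$M/\sqrt L$. Write $\delta(x)=\dist(x,\Z^2)$, so that $\rho=\delta-r$. Let $G\ge0$ be a
Green function of the torus: it is $\Z^2$-periodic, satisfies $\Delta G=2\pi$ off
$\Z^2$, and differs from $\log(1/\delta)$ by a smooth function near each lattice point.
Then
\[
|G-\log(1/\delta)|\le C,\qquad |\nabla G|\le C/\delta,\qquad \delta^{-2}\le C(1+|\nabla G|^2).
\]

(Lower bound on $U$.) We find $\beta\ge c/\sqrt L$ and a function $\psi\ge0$ on $S$,
with $\psi\le C/L$ on $\partial T$, such that
\[
\Delta\psi\ge2\beta^2+2|\nabla\psi|^2-\theta^2\rho^{-2}.
\]
If $L=\sigma$, take $\psi=a\theta G$ and $\beta^2=\pi a\theta$, with a constant $a$ so
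small that $2a^2|\nabla G|^2\le\delta^{-2}$. If $L=\log(1/r)$, choose a constant $C_1$
with $G\le C_1L/2$ on $S$, and take $\psi=-\frac12\log(1-G/(C_1L))$. Then
$\Delta\psi=2|\nabla\psi|^2+\pi/(C_1L-G)$, so $\beta^2=\pi/(2C_1L)$ works.

The function $u=\beta|x-x_t|+\psi$ satisfies $\Delta u\ge|\nabla u|^2-\theta^2\rho^{-2}$
in $D$, that is, $\Delta e^{-u}\le\theta^2\rho^{-2}e^{-u}$. It\^o's formula and Fatou's
lemma give $h_\theta\min_{\partial T}e^{-u}\le e^{-u}$. Therefore, for large $\sigma_1$,
\[
U(x_s)\ge\beta(M-\tfrac18)-C/L\ge cM/\sqrt L .
\]

(Upper bound on $U$.) Set $h_\theta=1$ on $\overline T$. Call $x$ \emph{good} if
$\delta(x)\ge\frac14$, and let $I(z,l)$ be the infimum of $h_\theta$ over the good points
of $B(z,l)$. From a good point of $B(x_t,1)$, Brownian motion reaches $\overline T$ in
unit time while keeping $\delta\ge\frac3{16}$ with probability at least $c$. So
$I(x_t,1)\ge c$. Integrating~\eqref{eq:grad} along the segment from $(1,\frac12)$ to
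$x_s$ gives $U(x_s)\le CM$. We may therefore assume that $L$ exceeds any fixed constant.

Let $\zeta'$ be the first time at which $\delta(X)=2e^{-L}$. Until then,
$\rho\ge\delta/2$ and $G\le CL$, while $G(X(\zeta'))\ge L/2$. For a good starting point
and $t\ge1$, It\^o's formula gives $EG(X(t\wedge\zeta'))\le Ct$. Hence
$P(\zeta'\le t)\le Ct/L$. Since $\frac12\Delta(G^2)\ge|\nabla G|^2$, it also gives
\[
E\int_0^{t\wedge\zeta'}\rho(X)^{-2}\le Ct+C\,E\,G(X(t\wedge\zeta'))^2\le CLt .
\]
As $\theta L\le1$, the weight
$Z(t)=1_{\{\zeta'>t\}}\exp\big(-\frac{\theta^2}2\int_0^t\rho(X)^{-2}\big)$ satisfies
$E(1-Z(t))\le Ct/L$. By the Markov property and $h_\theta\le1$, we have
$h_\theta(x)\ge E_x[Z(t)h_\theta(X(t))]$.

Good points fill a fixed fraction of every disc of radius $l\ge1$. So there is an
absolute constant $p_0>0$ such that, from any $x\in B(z,2l)$, the point $X(l^2)$ is a
good point of $B(z,l)$ with probability at least $p_0$. Choose a constant $a'$ such that
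$E(1-Z(l^2))\le p_0/2$ for $1\le l\le a'\sqrt L$. For such $l$ and every $z$,
\[
I(z,2l)\ge\tfrac12p_0\,I(z,l).
\]
Starting from $B(x_t,1)$, use this inequality $O(\log L)$ times to enlarge the radius to
$a'\sqrt L$. Since $B(z+(l,0),l)\subset B(z,2l)$, another $O(M/\sqrt L)$ uses move the
disc until it contains the good point $x_s$. Thus
$U(x_s)\le C(\log L+M/\sqrt L)\le CM/\sqrt L$, because $M\ge L$.

(Corridors.) There is an absolute constant $p>0$ such that, with probability at least
$p$, a Brownian path from $x$ contains a loop winding around $B(x,1)$ before it leaves
$B(x,3)$. Such a loop winds around a lattice point, so it cannot lie in the simply
connected set $S'$. By the strong Markov property, the harmonic measure of the target
from $x_s$ in $S'$ is at most $(1-p)^{\lfloor(M-1)/3\rfloor}$. Since $h_\theta\le\omega$,
Lemma~\ref{lem:lower}b applied to $S'$ proves (b).
\end{proof}

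\section{Conclusion}
\label{sec:concl}

Whether an SMMS has the almost-sure reachability property in a bounded safety set
depends only on its mean rates. We have shown that, for strong isotropic noise, the
number of switches it needs is governed by the chance that the noise alone would carry
the system safely to the target. This gives the exact leading term for large noise,
bounds with constants independent of the safety set, and a controller that can beat
corridor following by an unbounded factor.

Two questions remain. In the plane, the bounds of Theorem~\ref{thm:uniform} need not
match when the target is much smaller than its clearance. For anisotropic noise,
Example~\ref{ex:aniso} shows that long steps can exploit the shape of the
distribution, and we do not know what replaces equation~\eqref{eq:V}.

\begin{thebibliography}{99}

\bibitem{AFMT} R.~Alur, V.~Forejt, S.~Moarref, and A.~Trivedi. Safe schedulability of
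bounded-rate multi-mode systems. In \emph{HSCC}, pages 243--252, 2013.

\bibitem{ATW} R.~Alur, A.~Trivedi, and D.~Wojtczak. Optimal scheduling for constant-rate
multi-mode systems. In \emph{HSCC}, pages 75--84, 2012.

\bibitem{BJKST} D.~Bhave, S.~Jha, S.~N. Krishna, S.~Schewe, and A.~Trivedi. Bounded-rate
multi-mode systems based motion planning. In \emph{HSCC}, pages 41--50, 2015.

\bibitem{BB} I.~Binder and M.~Braverman. The rate of convergence of the walk on spheres
algorithm. \emph{Geom. Funct. Anal.}, 22:558--587, 2012.

\bibitem{Breiman} L.~Breiman. Optimal gambling systems for favorable games. In
\emph{Proc. Fourth Berkeley Symposium}, volume~1, pages 65--78, 1961.

\bibitem{CBW} C.~I. Connolly, J.~B. Burns, and R.~Weiss. Path planning using Laplace's
equation. In \emph{ICRA}, pages 2102--2106, 1990.

\bibitem{Day} M.~Day. On a stochastic control problem with exit constraints.
\emph{Appl. Math. Optim.}, 6:181--188, 1980.

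\bibitem{Fleming} W.~H. Fleming. Exit probabilities and optimal stochastic control.
\emph{Appl. Math. Optim.}, 4:329--346, 1978.

\bibitem{GT} D.~Gilbarg and N.~S. Trudinger. \emph{Elliptic Partial Differential
Equations of Second Order}. Springer, second edition, 1983.

\bibitem{Kato} T.~Kato. Schr\"odinger operators with singular potentials. \emph{Israel
J. Math.}, 13:135--148, 1972.

\bibitem{Kelly} J.~L. Kelly. A new interpretation of information rate. \emph{Bell System
Tech. J.}, 35:917--926, 1956.

\bibitem{KKSTT} S.~N. Krishna, A.~Kumar, F.~Somenzi, B.~Touri, and A.~Trivedi. The
reach-avoid problem for constant-rate multi-mode systems. arXiv:1707.04151, 2017.

\bibitem{LU} O.~A. Ladyzhenskaya and N.~N. Ural'tseva. \emph{Linear and Quasilinear
Elliptic Equations}. Academic Press, 1968.

\bibitem{LL} J.-M. Lasry and P.-L. Lions. Nonlinear elliptic equations with singular
boundary conditions and stochastic control with state constraints. \emph{Math. Ann.},
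283:583--630, 1989.

\bibitem{RT} J.~Rauch and M.~Taylor. Potential and scattering theory on wildly perturbed
domains. \emph{J. Funct. Anal.}, 18:27--59, 1975.

\bibitem{STP} S.~K. Shah, H.~G. Tanner, and C.~D. Pahlajani. Stochastic receding horizon
control of nonlinear stochastic systems with probabilistic state constraints.
arXiv:1211.4038, 2012.

\bibitem{STT} F.~Somenzi, B.~Touri, and A.~Trivedi. Almost-sure reachability in
stochastic multi-mode system. arXiv:1610.05412, 2016.

\end{thebibliography}

\end{document}
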